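\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\B}{\mathcal B}
\newcommand{\Lg}{\mathcal L_g}
\newcommand{\eg}{\epsilon_g}
\newcommand{\Cb}{\mathsf C}

\title{A Spectral Boundary-Layer Law for Online Softmax Classification with Correlated Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax student trained by online SGD on hard labels and isotropic Gaussian inputs has loss and error of order $\alpha^{-1/3}$ at training time $\alpha$, and annealing moves the error exponent toward $1/2$. We extend this boundary-layer theory of K\"uhn, Thelge and Rosenow to arbitrary bounded input covariances. In the thermodynamic limit, the loss is set by the mean of a single spectral filter, and the error by its variance together with the SGD noise. These laws hold up to constants for every spectrum, and with exact prefactors for regularly varying spectra. At fixed learning rate, the one-third law holds if and only if the teacher has finite norm in a spectral sense. For a source exponent $r<1$, it is replaced by $\alpha^{-r/(2+r)}$. Correlations also make the student lag behind the teacher deterministically. As soon as the teacher's spectral measure is not a point mass, no bounded learning-rate schedule sustains an error exponent above $2/5$. The best exponent is $r/(2+r)$ for $r\le1$ and $r/(2r+1)$ for $1\le r\le2$.
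\end{abstract}

\section{Introduction}

Power-law learning curves have two well-studied explanations. One places the power law in the data: directions of small variance are learned late, and the exponent records how much of the target lies in them \citep{bordelon2020,bahri2024}. The other places it in the loss. A softmax can fit sharp labels only by increasing its logits without bound, and this process has exponent $1/3$ even when the inputs have no structure \citep{liu2026}.

\citet{kuhn2026} solved the second mechanism for online $K$-class learning with isotropic Gaussian inputs. Their main theorem expands the flow of two order parameters, the alignment $D$ and the residual variance $\Delta$. It gives loss and error of order $\alpha^{-1/3}$ at fixed learning rate, and error of order $\alpha^{-(2+\gamma)/6}$ for learning rates that decay as $\alpha^{-\gamma}$, $0<\gamma<1$. They treat correlated inputs only by simulation, and the simulations suggest that correlations affect the transient but leave the late-time decay unchanged.

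We ask when this is true, and what replaces the isotropic laws when it is not. The difficulty is that $D$ and $\Delta$ no longer obey a closed system of equations. Each eigendirection of the covariance relaxes at its own rate toward a logit scale that keeps growing.

\paragraph{Our contributions.}
We determine the late-time dynamics for a general covariance. The results are Lemmas~\ref{lem:closure} and~\ref{lem:entry}, Theorem~\ref{thm:main}, Corollaries~\ref{cor:fixed} and~\ref{cor:sched}, and Proposition~\ref{prop:ceiling}. Table~\ref{tab:exponents} lists the exponents.

Let $\nu(d\lambda)$ be the fraction of the teacher-field variance carried by covariance eigenvalues in $d\lambda$. Two functions of this measure govern learning:
\begin{equation}
F(\tau)=\int\frac{\nu(d\lambda)}{1+\lambda\tau},
\qquad
W(\tau)=\Var_\nu\!\left(\frac1{1+\lambda\tau}\right).
\label{eq:FW}
\end{equation}
For every spectrum, the test loss $\Lg$ and the classification error $\eg$ satisfy
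\[
\Lg^2\asymp F(\tau),\qquad \eg^2\asymp W(\tau)+F(\tau)V,
\qquad\text{where}\quad \frac{\tau}{\sqrt{F(\tau)}}\asymp\int_0^\alpha\eta .
\]
Here $\eta$ is the learning rate and $V$ is the noise part of the residual variance. The term $W$ vanishes for isotropic inputs. It measures a deterministic lag, which a smaller learning rate does not remove.

Three consequences follow. First, the fixed-rate one-third law holds exactly when $\int\lambda^{-1}d\nu<\infty$. Second, if $\nu((0,\lambda])\sim c\lambda^r$ with $r<1$, the exponent is $r/(2+r)$, and the lag contributes an explicit term to the limit of $\Delta$. Third, the isotropic limit $1/2$ for annealed training is unstable: an arbitrarily small spread of $\nu$ lowers the best exponent to at most $2/5$.

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ eventually lies between two positive constants. Constants may depend on the model and on the schedule, but not on time.

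\begin{table}[t]
\centering\small
\caption{Late-time exponents. The source exponent $r$ is defined in Section~\ref{sec:late}, and logarithmic factors appear at $r=1$. The first row is due to \citet{kuhn2026}. The other rows are proved here.}
\label{tab:exponents}
\medskip
\begin{tabular}{@{}lccc@{}}
\toprule
 & loss and error, fixed $\eta$ & error, $\eta\asymp\alpha^{-\gamma}$ & best error exponent\\
\midrule
isotropic inputs & $1/3$ & $(2+\gamma)/6$ & tends to $1/2$ as $\gamma\uparrow1$\\
$r=2$ & $1/3$ & $\min\{(2+\gamma)/6,\ 2(1-\gamma)/3\}$ & $2/5$\\
$1\le r<2$ & $1/3$ & $\min\{(2+\gamma)/6,\ r(1-\gamma)/3\}$ & $r/(2r+1)$\\
$0<r<1$ & $r/(2+r)$ & $r(1-\gamma)/(2+r)$ & $r/(2+r)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

The closest work is \citet{kuhn2026}. We use their centered variables and their estimates of Gaussian averages near a decision boundary, which we restate in Section~\ref{sec:late}. Those estimates concern a given pair $(D,\Delta)$ and do not involve the covariance. Their equations of motion, and their proof that $\Delta$ stays bounded, require isotropy. These are the parts that we replace.

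The exponent $1/3$ is known for the online perceptron \citep{biehl1994}, for hinge-loss SGD \citep{sclocchi2024}, and for gradient flow on peaked softmax targets \citep{liu2026}. For isotropic inputs, \citet{lee2026} find by experiments and a stochastic-dynamics analysis that the optimally tuned loss keeps this exponent across optimizers. \citet{liugore2026} argue that it is robust to a wide range of data structures. Corollary~\ref{cor:fixed} gives the exact extent of this robustness in the Gaussian model.

Spectral scaling laws for classification are known in other settings. \citet{cui2023} derive sample-size exponents for max-margin and ridge classifiers under source and capacity conditions. Their max-margin rate also changes character where the teacher norm becomes infinite. Our $r$ is twice their source coefficient. \citet{chen2026} analyze full-batch softmax regression with labels sampled from a teacher with bounded logit variance. For $r<1$, the optimization part of their teacher--student disagreement is of order $H^{-r/2}$, where $H$ is the accumulated learning rate. With hard labels the logits diverge, and we find the slower rate $H^{-r/(2+r)}$. \citet{collins2025} identify a spectral transition for SGD on Gaussian mixtures, which is a different label model.

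Deterministic limits of online SGD with a general covariance are established tools. Overlaps weighted by powers of the covariance appear in \citet{yoshida2019}, spectrally resolved overlaps in \citet{goldt2020}, and a general limit theorem in \citet{collins2023}. Lemma~\ref{lem:closure} follows this method, and we include a proof to cover hard labels and teachers of diverging norm. Our contribution is the late-time analysis. It uses Karamata's theory of regular variation \citep{bgt1987} and a distance argument modeled on the contraction property of convex gradient flows \citep{brezis1973}.

\section{Centered online dynamics for correlated inputs}

\subsection{Model assumptions}

Fix the number of classes $K\ge2$ and the batch size $b\ge1$. Let $P=I_K-\mathbf 1\mathbf 1^\top/K$. Neither the softmax nor the argmax is affected by a common shift of its arguments, so we center all weight matrices by $P$.

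\emph{(A1) Single-layer student.} The student $J=JP\in\mathbb R^{N\times K}$ has logits $h=J^\top\xi/\sqrt N$ and probabilities $p=\operatorname{softmax}(h)$. Initially $J$ is a matrix with independent $\mathcal N(0,v_0)$ entries, $v_0\ge0$, multiplied by $P$.

\emph{(A2) Correlated Gaussian inputs.} We take $\xi\sim\mathcal N(0,\Sigma)$ with $0\prec\Sigma\preceq I_N$. The empirical eigenvalue distribution of $\Sigma$ converges to a law $\rho$ with mean $\bar\lambda>0$.

\emph{(A3) Hard labels from a class-symmetric teacher.} The teacher $T=TP$ has fields $u=T^\top\xi/\sqrt N$ and assigns the label $y=\argmax_a u_a$. For a probability measure $\nu$ on $(0,1]$,
\[
\frac{T^\top\Sigma T}{N}=P,
\qquad
\frac{T^\top\Sigma^{k+1}T}{N}\to P\int\lambda^k\,d\nu\quad(k\ge1).
\]

\emph{(A4) Online SGD on cross-entropy.} With $g=e_y-p$ and $b$ fresh examples per step,
\[
J^{\mu+1}=J^\mu+\frac{\eta(\mu/N)}{b\sqrt N}\sum_{i=1}^b\xi^{\mu,i}(g^{\mu,i})^\top .
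\]
The schedule $\eta$ is positive, bounded and piecewise continuous, and $H(\alpha)=\int_0^\alpha\eta\to\infty$.

\emph{(A5) Thermodynamic limit.} We let $N\to\infty$ at fixed $\alpha=\mu/N$, and afterwards $\alpha\to\infty$.

\paragraph{Assumption scope.}
The isotropic model has $\rho=\nu=\delta_1$. We assume neither a spectral gap nor a density. For $K=2$ the symmetry in (A3) is automatic. For general $K$ it holds, after normalization, for a teacher with i.i.d.\ Gaussian entries, and then $d\nu=\lambda\,d\rho/\bar\lambda$. Any other $\nu$ can be realized by placing the teacher on $o(N)$ suitably chosen eigendirections. We write
\[
M_k=\int\lambda^{-k}\,d\nu\in[1,\infty].
\]
The moment $M_1$ is the squared norm of the teacher per coordinate, in the sense that $M_1$ is the limit of $\tr(T^\top\mathbf 1\{\Sigma>\delta\}T)/[(K-1)N]$ as $N\to\infty$ and then $\delta\downarrow0$.

\subsection{Exact closure in spectral order parameters}

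For $D\in\mathbb R$ and $\Delta\ge0$, brackets denote averages over $h=Du+\sqrt\Delta\,z$, with $u,z\sim\mathcal N(0,P)$ independent. Put $Q=D^2+\Delta$ and
\[
c_K=\int\varphi(s)^2\Phi(s)^{K-2}ds,\qquad m=Kc_K,\qquad
\chi=\frac{K}{K-1}\langle p_1(1-p_1)\rangle,\qquad
S=\frac{\langle g_1^2\rangle}{\langle p_1(1-p_1)\rangle}.
\]
Here $\varphi$ is the density of $\mathcal N(0,1)$ and $\Phi$ is its integral. The coefficient $\chi$ depends only on $Q$. The observables are $\Lg=\langle-\log p_y\rangle$ and $\eg=\Pr[\argmax_ah_a\ne y]$.

\begin{lemma}[Spectral closure]\label{lem:closure}
Let $j_\lambda$ and $v_\lambda$, $\lambda\in[0,1]$, solve
\begin{equation}
\frac{dj_\lambda}{d\alpha}=\eta\lambda\,(m-\chi j_\lambda),\qquad
\frac{dv_\lambda}{d\alpha}=\eta\chi\lambda\Bigl(\frac\eta bS-2v_\lambda\Bigr),\qquad
j_\lambda(0)=0,\quad v_\lambda(0)=v_0,
\label{eq:closure}
\end{equation}
where
\[
D=\int j_\lambda\,d\nu,\qquad \Delta=U+V,\qquad U=\Var_\nu(j_\lambda),\qquad V=\int\lambda v_\lambda\,d\rho .
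\]
Under (A1)--(A5), $J^\top\Sigma T/N\to DP$ and $J^\top\Sigma J/N\to QP$ in probability, uniformly on bounded intervals of $\alpha$. At each $\alpha>0$, the test loss and error converge in probability to $\Lg$ and $\eg$.
\end{lemma}

The residual variance thus has two parts. The \emph{noise} $V$ comes from sampling and initialization. The \emph{lag} $U$ arises because different eigendirections have reached different multiples of the teacher. All later statements concern the solution of \eqref{eq:closure}.

\section{Boundary layers and the spectrum set the late-time regime}
\label{sec:late}

\paragraph{Static boundary-layer estimates.}
With $z\sim\mathcal N(0,1)$, define
\[
\B(\Delta)=\mathbb E\Bigl[2\log\Bigl(2\cosh\bigl(\sqrt{\Delta/2}\,z\bigr)\Bigr)-1\Bigr],
\qquad \Gamma_K=\frac{K(K-1)c_K}{\sqrt\pi}.
\]
We use the following facts about the Gaussian averages, proved by \citet[Theorem~3 and Appendices A.1--A.3]{kuhn2026}.
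\begin{itemize}
\item[(S1)] $m-\sqrt Q\,\chi(Q)>0$ for all $Q\ge0$, and $m-\sqrt Q\,\chi(Q)\sim m\pi^2/(12Q)$ as $Q\to\infty$. This quantity is their alignment drift $\dot D/\eta$ at $\Delta=0$.
\item[(S2)] $S\le C_K(1+\sqrt\Delta)$ for all $D,\Delta\ge0$.
\item[(S3)] As $D\to\infty$, uniformly for bounded $\Delta$,
\[
S=\B(\Delta)+o(1),\qquad
\Lg\sim\frac{K(K-1)c_K}{2D}\Bigl(\frac{\pi^2}6+\Delta\Bigr),\qquad
\eg=\Gamma_K\frac{\sqrt\Delta}{D}+O\Bigl(\frac\Delta{D^2}\Bigr).
\]
\end{itemize}

\paragraph{Slow time.}
Set $\ell=m/\chi(Q)$ and $\tau=\int_0^\alpha\eta\chi\,d\alpha'$. From now on we regard all quantities, including $\eta$, $H$ and $\alpha$, as functions of $\tau$, and primes denote derivatives. Equation~\eqref{eq:closure} becomes
\begin{gather}
j_\lambda'=\lambda(\ell-j_\lambda),\qquad mH=\int_0^\tau\ell(s)\,ds,
\label{eq:slow}\\
V(\tau)=v_0\int\lambda e^{-2\lambda\tau}d\rho+\frac1b\int_0^\tau G(\tau-s)\,\eta(s)S(s)\,ds,
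\qquad G(t)=\int\lambda^2e^{-2\lambda t}d\rho .
\label{eq:V}
\end{gather}
Note that $\int_0^\infty G=\bar\lambda/2$. By (S1), the continuous function $\theta(Q)=\ell^2-Q$ is positive and tends to $\pi^2/6$ as $Q\to\infty$. It therefore lies between two positive constants, and
\begin{equation}
\ell^2-D^2=w,\qquad w:=\theta(Q)+U+V .
\label{eq:w}
\end{equation}
These exact equations separate the two mechanisms. The boundary layer keeps the target scale $\ell$ ahead of $D$ by about $w/(2D)$, and the spectrum determines how quickly each direction follows. The lag enters $w$ and so feeds back on itself. The next lemma shows that this feedback is stable.

\begin{lemma}[Entry into the late-time regime for every spectrum]\label{lem:entry}
Under (A1)--(A5), $\Delta$ is bounded, and $\tau\to\infty$ and $D\to\infty$ as $\alpha\to\infty$.
\end{lemma}

\paragraph{The late-time law.}
A positive function $f$ is \emph{regularly varying} with index $q$ if $f(c\tau)/f(\tau)\to c^q$ for all $c>0$. For $0<\beta\le1$ and $1\le r<2$, define
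\begin{gather}
\kappa_\beta=\frac\beta4\int_0^1\frac{t^{\beta/2-1}-t^{-\beta/2}}{1+t}\,dt,
\qquad
Z_\beta=\frac{\Gamma(1-\beta/2)}{2\,\Gamma(1+\beta/2)},
\label{eq:kappa}\\
k_r=\frac1{4\,\Gamma(2-r)}\int_0^1\!\!\int_0^1\frac{ds\,ds'}{(2-s-s')^r\sqrt{ss'}},
\qquad k_2=\frac14 .
\notag
\end{gather}
Then $\kappa_1=0$, $Z_1=1$, and $0<\kappa_\beta<1/2$ for $\beta<1$.

\begin{theorem}[Spectral boundary-layer law]\label{thm:main}
Assume (A1)--(A5), and let $F$ and $W$ be as in \eqref{eq:FW}.
\begin{enumerate}
\item[(i)] For every spectrum and every schedule,
\begin{equation}
H\asymp\frac{\tau}{\sqrt{F(\tau)}},\qquad
\Lg\asymp\frac1D\asymp\sqrt{F(\tau)},\qquad
\eg^2\asymp W(\tau)+F(\tau)V,
\label{eq:general}
\end{equation}
where $V$ is given by \eqref{eq:V} with $S$ between two positive constants.
\item[(ii)] Suppose that $F$ is regularly varying with index $-\beta$, $0<\beta\le1$, and that $\eta\to\eta_\infty\ge0$. Then $\Delta$ converges to the unique nonnegative solution of
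\begin{equation}
\Delta_*=\kappa_\beta\Bigl(\frac{\pi^2}6+\Delta_*\Bigr)+\frac{\bar\lambda\eta_\infty}{2b}\,\B(\Delta_*).
\label{eq:floor}
\end{equation}
The two terms on the right are the limits of $U$ and $V$. With $w_*=\pi^2/6+\Delta_*$,
\begin{equation}
D^2\sim\frac{Z_\beta w_*}{F(\tau)},\qquad
Kc_KH\sim\frac{2\tau D}{2+\beta},\qquad
\Lg\sim\frac{K(K-1)c_Kw_*}{2D},\qquad
\eg\sim\Gamma_K\frac{\sqrt\Delta}D .
\label{eq:exact}
\end{equation}
\item[(iii)] If in addition $\beta=1$ and $W$ is regularly varying with index $-r$, $1\le r\le2$, then the lag vanishes at the rate $U\sim k_rD^2W(\tau)$.
\end{enumerate}
\end{theorem}

To read off exponents, we say that $\nu$ has \emph{source exponent} $r\in(0,2)$ if $\nu((0,\lambda])\sim c_\nu\lambda^r$ as $\lambda\downarrow0$, with $c_\nu>0$. We say that it has source exponent $r=2$ if $M_2<\infty$ and $\nu$ is not a point mass. The latter class includes every such $\nu$ supported away from zero.

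\begin{corollary}[Fixed learning rate: range of the one-third law]\label{cor:fixed}
Let $\eta$ be constant.
\begin{enumerate}
\item[(a)] If $M_1<\infty$, then $\Delta\to\Delta_*$ with $2\Delta_*=(\bar\lambda\eta/b)\B(\Delta_*)$, and
\[
D\sim\Bigl[\frac{3Kc_K\,\eta\,w_*}{2M_1}\,\alpha\Bigr]^{1/3}.
\]
Both $\alpha^{1/3}\Lg$ and $\alpha^{1/3}\eg$ have finite positive limits, given by \eqref{eq:exact}.
\item[(b)] If $M_1=\infty$, then $\alpha^{1/3}\Lg\to\infty$ and $\alpha^{1/3}\eg\to\infty$.
\item[(c)] If $\nu$ has source exponent $r<1$, then \eqref{eq:floor} and \eqref{eq:exact} hold with $\beta=r$, and
\begin{equation}
D^{2+r}\sim\frac{Z_rw_*}{c_\nu\Gamma(1+r)\Gamma(1-r)}\Bigl(\frac{2+r}2Kc_KH\Bigr)^r .
\label{eq:rough}
\end{equation}
Hence $\Lg\asymp\eg\asymp\alpha^{-r/(2+r)}$. For $r=1$, $\Lg\asymp\eg\asymp(\log\alpha/\alpha)^{1/3}$.
\end{enumerate}
\end{corollary}

In case (a) the lag disappears, and the covariance enters the leading asymptotics only through $M_1$ and $\bar\lambda$. For $r<1$ the lag remains a fixed fraction $\kappa_r$ of $w_*$, however small the learning rate and however large the batch.

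\section{Exponents under annealing}

A decaying learning rate reduces $V$, but it also slows the clock $\tau$ on which the lag decays. For isotropic inputs there is no lag, and the error exponent improves throughout $0<\gamma<1$. For correlated inputs the two effects compete.

\begin{corollary}[Power-law annealing]\label{cor:sched}
Let $\eta=\eta_0(1+\alpha/\alpha_0)^{-\gamma}$ with $0<\gamma<1$, and let $\nu$ have source exponent $r$.
\begin{enumerate}
\item[(a)] If $r<1$, then $\Delta\to\pi^2\kappa_r/[6(1-\kappa_r)]$, equation \eqref{eq:rough} holds, and $\eg\asymp\Lg\asymp\alpha^{-r(1-\gamma)/(2+r)}$.
\item[(b)] If $1\le r\le2$, then
\begin{equation}
\eg^2\sim\Gamma_K^2\Bigl[k_rW(\tau)+\frac{(2\log2-1)\bar\lambda\,\eta}{2b\,D^2}\Bigr].
\label{eq:twoterm}
\end{equation}
For $r>1$ we have $D^3\sim\pi^2Kc_KH/(4M_1)$ and $\tau\sim6M_1D^2/\pi^2$, so that
\[
\eg\asymp\alpha^{-\min\{(2+\gamma)/6,\ r(1-\gamma)/3\}},\qquad \Lg\asymp\alpha^{-(1-\gamma)/3}.
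\]
For $r=1$ these two rates hold up to logarithmic factors. For $r=2$ the lag term is
\[
k_2W(\tau)\sim\frac{\pi^4}{144\,D^4}\Bigl(\frac{M_2}{M_1^2}-1\Bigr).
\]
\end{enumerate}
\end{corollary}

Within this family, the best choice is $\gamma=0$ for $r\le1$ and $\gamma=2(r-1)/(2r+1)$ for $r\ge1$. The resulting error exponent is
\[
e_*(r)=\frac r{2+r}\quad(0<r\le1),\qquad e_*(r)=\frac r{2r+1}\quad(1\le r\le2).
\]
No other schedule improves on it, including schedules that are not monotone.

\begin{proposition}[Ceiling for all schedules]\label{prop:ceiling}
Assume (A1)--(A5). If $\nu$ is not a point mass, then $\limsup_{\alpha\to\infty}\alpha^{2/5}\eg>0$. If $\nu$ has source exponent $r$, then $\limsup_{\alpha\to\infty}\alpha^{e_*(r)}\eg>0$.
\end{proposition}

\section{Worked spectra and consistency checks}

For $\rho=\nu=\delta_1$ we have $U=W=0$ and $M_1=\bar\lambda=1$. Equation~\eqref{eq:closure} is then the two-dimensional flow of \citet{kuhn2026}, and Corollary~\ref{cor:fixed}(a) returns their fixed-rate law with the same prefactor.

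For a random teacher and a nonconstant spectrum bounded away from zero, $r=2$ and $M_1=1/\bar\lambda$. The fixed-rate exponent is $1/3$, which agrees with their correlated-input simulations. Those simulations use constant learning rates. Under annealing, the isotropic exponent $(2+\gamma)/6$ survives only for $\gamma\le2/5$. At $\gamma=1/2$, for example, the exponent is $1/3$ instead of $5/12$.

If $\rho$ is the Marchenko--Pastur law of a square matrix, rescaled to $[0,1]$, a random teacher has $r=3/2$. The fixed-rate exponent is again $1/3$, and the best exponent is $3/8$, attained at $\gamma=1/4$.

A teacher with $r=1/2$ has loss and error exponent $1/5$ at fixed learning rate, and annealing can only make them worse. Here $\kappa_{1/2}=\log(1+\sqrt2)/(2\sqrt2)\approx0.31$.

\section{Discussion and scope}

In this model the boundary-layer and spectral mechanisms act together at arbitrarily late times. The boundary layer fixes the gap $\ell-D\asymp1/D$, and the spectrum converts this gap into growth of the alignment and into a lag. Finiteness of $M_1$ decides whether the growth has exponent $1/3$. The variance $W$ limits what annealing can achieve.

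We retain Gaussian inputs, hard labels, class symmetry and the order of limits in (A5). The case $M_1=\infty$ requires a teacher whose norm per coordinate grows with $N$. We do not quantify how the range of times described by the limit grows with $N$, and we report no simulations. Proposition~\ref{prop:ceiling} concerns rates sustained along a run. It does not exclude a smaller error at a horizon chosen in advance. Since the lag is deterministic, preconditioning is a natural candidate for removing it, but we have not analyzed it.

\appendix

\section{Proofs of the theoretical results}

The proofs follow the order of the statements. Besides (S1)--(S3), we use three standard facts on regular variation \citep[Theorem~1.5.2, Proposition~1.5.8 and Theorem~1.7.1]{bgt1987}. If $f$ is regularly varying with index $q$, the convergence $f(c\tau)/f(\tau)\to c^q$ is locally uniform in $c>0$. If moreover $f$ is locally bounded and $q>-1$, then $\int_0^\tau f\sim\tau f(\tau)/(1+q)$. Finally, \emph{Karamata's Tauberian theorem} states that if $\Lambda$ is nondecreasing, $\Lambda(0)=0$, and $f(\tau)=\int_0^\infty e^{-t/\tau}d\Lambda(t)$ is regularly varying with index $q\ge0$, then $\Lambda(\tau)\sim f(\tau)/\Gamma(1+q)$.

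\subsection{Lemma \ref{lem:closure}: spectral closure}

For $k\ge0$ define the $K\times K$ matrices
\[
\mathbf T_k=T^\top\Sigma^{k+1}T/N,\qquad
\mathbf D_k=J^\top\Sigma^{k+1}T/N,\qquad
\mathbf Q_k=J^\top\Sigma^{k+1}J/N .
\]
Given $J$, let $\mathbf X=\mathbb E[\operatorname{diag}(p)-pp^\top]$ and $\mathbf Y=\mathbb E[gg^\top]$. We can write $h=\mathbf D_0u+\zeta$, where $\zeta\sim\mathcal N(0,\mathbf Q_0-\mathbf D_0\mathbf D_0^\top)$ is independent of $u\sim\mathcal N(0,P)$. At fixed $u$, both integrands are bounded and have bounded first and second derivatives in $h$. Gaussian interpolation in the covariance of $\zeta$ therefore shows that $\mathbf X$ and $\mathbf Y$ are Lipschitz functions of $(\mathbf D_0,\mathbf Q_0)$ on bounded sets. At $(DP,QP)$ they equal $\chi P$ and $\chi SP$, because they are permutation symmetric and their rows sum to zero.

In particular, $\chi$ and $\chi S$ are bounded and locally Lipschitz in $(D,\Delta)$. So \eqref{eq:closure} has a unique global solution with values in $C[0,1]^2$, and $v_\lambda\ge0$.

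Gaussian integration by parts shows that the expected maximum of $K$ independent standard Gaussians is $K(K-1)c_K$. By symmetry, $\mathbb E[ue_y^\top]=mP$. Since $\mathbb E[\xi\mid u]=\Sigma Tu/\sqrt N$, another integration by parts gives
\[
\mathbb E[\xi g^\top]=\Sigma\,(mT-J\mathbf X)/\sqrt N .
\]
Moreover, $(\xi^i)^\top\Sigma^{k+1}\xi^{i'}/N=\delta_{ii'}\tr\Sigma^{k+2}/N+O(N^{-1/2})$ in $L^2$, uniformly in $k$. The conditional means of the one-step increments are thus
\begin{align*}
N\,\mathbb E[\delta\mathbf D_k]&=\eta\,(m\mathbf T_{k+1}-\mathbf X\mathbf D_{k+1}),\\
N\,\mathbb E[\delta\mathbf Q_k]&=\eta\,\bigl(m\mathbf D_{k+1}+m\mathbf D_{k+1}^\top-\mathbf Q_{k+1}\mathbf X-\mathbf X\mathbf Q_{k+1}\bigr)
+\frac{\eta^2}b\frac{\tr\Sigma^{k+2}}N\,\mathbf Y+O(N^{-1/2}).
\end{align*}
By \eqref{eq:closure}, the limiting hierarchy is solved by $d_kP$ and $q_kP$, where
\[
d_k=\int\lambda^kj_\lambda\,d\nu,\qquad q_k=\int\lambda^kj_\lambda^2\,d\nu+\int\lambda^{k+1}v_\lambda\,d\rho .
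\]

Let $\mathcal E_\mu=\sum_k2^{-k}(\|\mathbf D_k-d_kP\|+\|\mathbf Q_k-q_kP\|)$ at step $\mu$. By (A1), $\mathcal E_0\to0$ in probability. Fix a horizon $\alpha_1$ and stop when $\mathcal E_\mu$ first exceeds $1$. Before that time $\mathbf Q_0$ is bounded. Since $\Sigma\preceq I$, all $\mathbf D_k$ and $\mathbf Q_k$ are then bounded uniformly in $k$, and their increments have conditional second moments $O(N^{-2})$, also uniformly in $k$. By Doob's inequality, the martingale parts contribute $O(N^{-1/2})$ in expectation to $\sup_\mu\mathcal E_\mu$. The errors in $\mathbf T_k$, in $\tr\Sigma^{k+2}/N$ and from time discretization are bounded and vanish for each $k$, so their weighted sum vanishes. The shift $k\mapsto k+1$ has norm $2$ in the weighted norm. Hence, up to and including the stopping time,
\[
\mathcal E_\mu\le o_{\Pr}(1)+\frac CN\sum_{\mu'<\mu}\mathcal E_{\mu'},\qquad \mu\le\alpha_1N .
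\]
Gronwall's inequality gives $\sup_{\mu\le\alpha_1N}\mathcal E_\mu\to0$ in probability.

The loss is continuous in the joint covariance of $(u,h)$. The error is continuous at a symmetric state with $Q>0$, because ties have probability zero there. For $\alpha>0$, \eqref{eq:closure} gives $j_\lambda>0$ for $\lambda>0$, so $Q>0$. \qed

\subsection{Lemma \ref{lem:entry}: entry into the late-time regime}

\subsubsection{A representation with positive memory}

We work in $L^2(\nu)$, with inner product $(\cdot,\cdot)$. Let $\phi(\lambda)=\sqrt\lambda$ and $x=j/\phi$, and define the operator
\[
\Cb f=\lambda f-(\phi,f)\,\phi .
\]
It is self-adjoint, and $(f,\Cb f)=\Var_\nu(\phi f)$, so $0\preceq\Cb\preceq I$. With $A=\ell-D$, equations \eqref{eq:slow} and \eqref{eq:w} read
\begin{equation}
x'=-\Cb x+A\phi,\quad x(0)=0,\qquad D=(\phi,x),\qquad A=\sqrt{D^2+w}-D,\qquad U=(x,\Cb x).
\label{eq:driven}
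\end{equation}
For any prescribed continuous function $w>0$, this system is globally Lipschitz in $x$. We call its unique solution the solution \emph{driven by} $w$, and we continue to write $\ell=A+D$ and $j=\phi x$. The true trajectory is the solution driven by its own $w$.

Let $\omega$ be the spectral measure of $\Cb$ for the vector $\phi$. It lives on $[0,1]$ and has mass at most $1$. Put
\[
x_\sigma(\tau)=\int_0^\tau e^{-\sigma(\tau-s)}A(s)\,ds,\qquad R(t)=\int e^{-\sigma t}\,\omega(d\sigma).
\]
Variation of constants and the spectral theorem give
\begin{equation}
D=\int x_\sigma\,d\omega=\int_0^\tau R(\tau-s)A(s)\,ds,\qquad
U=\int\sigma x_\sigma^2\,d\omega=-\int_0^\tau\!\!\int_0^\tau R'(2\tau-s-s')A(s)A(s')\,ds\,ds' .
\label{eq:memory}
\end{equation}
Since $A>0$, we have $D>0$ for $\tau>0$. Also $A=w/(\ell+D)$, so $2AD\le w$ and $A\le\sqrt w$.

Direct substitution shows that $f=\tau\phi/[(1+\lambda\tau)F(\tau)]$ solves $(\tau^{-1}+\Cb)f=\phi$. Computing $(\phi,f)$ and $(f,\Cb f)$ in the two representations yields
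\begin{equation}
\int\frac{\tau}{1+\sigma\tau}\,d\omega=\frac1{F(\tau)}-1,
\qquad
\int\frac{\sigma\tau^2}{(1+\sigma\tau)^2}\,d\omega=\frac{W(\tau)}{F(\tau)^2}.
\label{eq:resolvent}
\end{equation}
We also record that $F$ decreases to $0$, that $\tau F(\tau)$ increases to $M_1$, and that $F\ge1/(1+\tau)$ and $W\le F$. By \eqref{eq:resolvent}, $W/F^2$ is nondecreasing. If $\nu$ is not a point mass, then $W>0$ for $\tau>0$, and it follows that
\begin{equation}
W(\tau)/F(\tau)\ge c/\tau,\qquad W(\tau)\ge c/\tau^2\qquad(\tau\ge1).
\label{eq:Wlower}
\end{equation}

\subsubsection{The lag feedback has gain below one}

\begin{lemma}\label{lem:gain}
Every driven solution satisfies $U(\tau)\le(1-e^{-3})\max_{s\le\tau}w(s)$.
\end{lemma}

\begin{proof}
Fix $\tau>0$, extend $A$ by zero to negative times, and let $\Pi(t)=\int_0^tA(\tau-s)\,ds$. Then $x_\sigma(\tau)=\int_0^\infty e^{-\sigma t}d\Pi(t)$. The average $\Pi(t)/t$, defined as $A(\tau)$ at $t=0$, attains its maximum over $t\ge0$ at some $t_*\in[0,\tau]$. If $t_*=0$, integration by parts gives $\sigma x_\sigma(\tau)\le A(\tau)$, and so $U\le AD\le w/2$.

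Suppose $t_*>0$, and put $c_0=2(1-e^{-3})>1.9$. We show that, for every $\sigma>0$,
\begin{equation}
\sigma x_\sigma(\tau)^2\le\frac{c_0}{t_*}\int_{\tau-t_*}^\tau A(s)x_\sigma(s)\,ds .
\label{eq:mode}
\end{equation}
Integration against $\omega$ then gives $U\le c_0\max AD\le(c_0/2)\max w$, as required.

The family of inequalities \eqref{eq:mode} is invariant under rescaling $A$ and rescaling time. We may therefore assume that $t_*=1$, $\Pi(1)=1$ and $\Pi(t)\le t$ for all $t$. Put $q=e^{-\sigma}$ and $\zeta=\sigma x_\sigma(\tau-1)$. Since $\Pi(1+t)-\Pi(1)\le t$, we have $\zeta\in[0,1]$. On $[0,1]$ the probability measure $d\Pi$ stochastically dominates the uniform law. Hence
\begin{equation}
\sigma x_\sigma(\tau)\le1-q+q\zeta,
\qquad
\int_0^1e^{-\sigma(1-t)}d\Pi(t)\ge\frac{1-q}\sigma .
\label{eq:dominance}
\end{equation}
On $[\tau-1,\tau]$ write $x_\sigma(s)=\hat x(s)+e^{-\sigma(s-\tau+1)}\zeta/\sigma$, where $\hat x'=A-\sigma\hat x$ and $\hat x(\tau-1)=0$. With all integrals taken over this interval, Cauchy--Schwarz gives
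\[
1=\Bigl(\int A\Bigr)^2=\Bigl(\hat x(\tau)+\sigma\int\hat x\Bigr)^2
\le(2+\sigma)\Bigl(\frac{\hat x(\tau)^2}2+\sigma\int\hat x^2\Bigr)=(2+\sigma)\int A\hat x .
\]
By this and \eqref{eq:dominance}, inequality \eqref{eq:mode} follows from
\[
(1-q+q\zeta)^2\le c_0\Bigl[\frac\sigma{2+\sigma}+\zeta\,\frac{1-q}\sigma\Bigr].
\]
By convexity in $\zeta$ it suffices to check the endpoints. For $\zeta=0$ and $\sigma\le3$, multiply the bounds $1-q\le2\sigma/(2+\sigma)$ and $1-q\le1-e^{-3}$. For $\zeta=0$ and $\sigma\ge3$, the right side is at least $3c_0/5>1$. For $\zeta=1$, the left side is $1$, and the bracket is at least $\frac\sigma{2+\sigma}+\frac1{1+\sigma}\ge\frac23$.
\end{proof}

\subsubsection{Two-sided bounds for bounded driving}

\begin{lemma}\label{lem:bounds}
If $0<w_-\le w\le w_+$ on $[0,\infty)$, then, uniformly in $\tau>0$ and $\sigma\in[0,1]$,
\[
\frac1{\ell}\asymp A\asymp\sqrt{F(\tau)},\qquad
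x_\sigma\asymp\frac{\tau\sqrt{F(\tau)}}{1+\sigma\tau},\qquad
c\,\frac{W(\tau)}{F(\tau)}\le U\le C\,\frac{W(\tau)}{F(\tau)} .
\]
\end{lemma}

\begin{proof}
From $j_\lambda'=\lambda(\ell-j_\lambda)$ we get $D=k*\ell$, where $k(t)=\int\lambda e^{-\lambda t}d\nu\in[0,1]$. Thus $\ell=[w+(k*\ell)^2]^{1/2}$. The Picard iterates of this Volterra equation, started from zero, converge locally uniformly. On nonnegative functions the iteration is monotone in $\ell$ and in $w$. For constant $w$ it also preserves the property of being nondecreasing in time.

Mark the solution driven by $w\equiv1$ with a circle. By these observations and homogeneity, $\ell\ge\sqrt{w_-}\,\ell^\circ$, and $A^\circ=1/(\ell^\circ+D^\circ)$ is nonincreasing. The inequality $1-e^{-t}\ge t/(1+t)$ and \eqref{eq:resolvent} give $\int_0^\tau R\ge1/F-1$. Hence
\[
\ell^\circ=A^\circ+R*A^\circ\ge\frac{A^\circ}{F}\ge\frac1{2\ell^\circ F}.
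\]
So $\ell\ge cF^{-1/2}$ and $A\le w_+/\ell\le C\sqrt F$. Since $\tau F(\tau)$ increases,
\begin{equation}
A(\tau s)\le C\sqrt{F(\tau)/s}\qquad(0<s\le1).
\label{eq:envelope}
\end{equation}
The bound $\int_0^1e^{-t(1-s)}s^{-1/2}ds\le C/(1+t)$ now gives the upper bound on $x_\sigma$. By \eqref{eq:memory} and \eqref{eq:resolvent}, $\ell=A+D\le CF^{-1/2}$. Therefore $A(s)\ge w_-/(2\ell(s))\ge c\sqrt{F(\tau)}$ for all $s\le\tau$, which gives the lower bound on $x_\sigma$. The bounds on $U$ follow from \eqref{eq:memory} and \eqref{eq:resolvent}.
\end{proof}

\subsubsection{Conclusion}

For the true trajectory, let $Y=\max_{s\le\tau}w(s)$. By \eqref{eq:V} and (S2), $V\le C(1+\sqrt Y)$ on $[0,\tau]$. Equation~\eqref{eq:w} and Lemma~\ref{lem:gain} give
\[
Y\le\sup\theta+(1-e^{-3})Y+C(1+\sqrt Y).
\]
Thus $w$, and with it $\Delta$, is bounded. If $\tau$ stayed bounded as $\alpha\to\infty$, then $\ell\le(1+\tau)\sup\sqrt w$ would be bounded. So would $mH=\int_0^\tau\ell$, contrary to (A4). Hence $\tau\to\infty$. Since $w\ge\inf\theta>0$, Lemma~\ref{lem:bounds} applies. It gives $A\to0$ and $D=\ell-A\to\infty$. \qed

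\subsection{Theorem \ref{thm:main}: spectral boundary-layer law}

\subsubsection{Arbitrary spectra}

Lemma~\ref{lem:bounds} gives $D\sim\ell\asymp F^{-1/2}$. Because $F(\tau)\le F(s)\le F(\tau)\tau/s$ for $s\le\tau$, we obtain $mH=\int_0^\tau\ell\asymp\tau/\sqrt{F(\tau)}$. By (S3) and Lemma~\ref{lem:entry}, $\Lg\asymp1/D$ and
\[
\eg^2\sim\Gamma_K^2\,\frac{U+V}{D^2}\asymp W+FV .
\]
Along the trajectory $S$ is continuous and positive, and $S=\B(\Delta)+o(1)$ with $\B\ge2\log2-1>0$. So $S$ lies between two positive constants. This proves (i).

For later use, differentiating \eqref{eq:memory} and applying Lemma~\ref{lem:bounds} gives
\begin{equation}
U'=2\int\sigma x_\sigma(A-\sigma x_\sigma)\,d\omega=O(F)\to0 .
\label{eq:Uslow}
\end{equation}

\subsubsection{Scaling limits of driven solutions}

\begin{lemma}\label{lem:scaling}
Let $F$ be regularly varying with index $-\beta$, $0<\beta\le1$, and consider a driven solution with $0<w_-\le w\le w_+$.
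\begin{enumerate}
\item[(a)] Every sequence $\tau_n\to\infty$ has a subsequence along which $U(\tau_nt)$ converges for all $t\in(0,1]$, with a limit that is continuous in $t$. If $\beta=1$, then $U\to0$.
\item[(b)] If $w\to w_\infty$, then $D^2F\to Z_\beta w_\infty$ and $U\to\kappa_\beta w_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:resolvent}, $\int_0^\infty e^{-t/\tau}R(t)\,dt=1/F(\tau)-1$. Put $R_n(t)=\tau_nF(\tau_n)R(\tau_nt)$. The Tauberian theorem gives $\int_0^tR_n\to t^\beta/\Gamma(1+\beta)$. These integrals are concave in $t$, and the $R_n$ are convex, so we may differentiate the limit twice. Thus, locally uniformly on $(0,\infty)$,
\[
R_n\to R_\infty,\qquad R_n'\to R_\infty',\qquad R_\infty(t)=t^{\beta-1}/\Gamma(\beta).
\]
Let $a_n(s)=A(\tau_ns)/\sqrt{F(\tau_n)}$. By \eqref{eq:envelope}, $0\le a_n\le Cs^{-1/2}$ on $(0,1]$. Along a subsequence, $a_n$ converges weakly in $L^1(0,1)$ to some $a$ with the same bound. We claim that, for each $t\in(0,1]$,
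\begin{align}
\sqrt{F(\tau_n)}\,D(\tau_nt)&\to d(t):=\int_0^tR_\infty(t-s)a(s)\,ds,\label{eq:dlimit}\\
U(\tau_nt)&\to U_\infty(t):=-\int_0^t\!\!\int_0^tR_\infty'(2t-s-s')a(s)a(s')\,ds\,ds'.\label{eq:Ulimit}
\end{align}
By \eqref{eq:memory}, the left sides equal the same integrals formed with $R_n$ and $a_n$. Multiply each kernel by a continuous cutoff that vanishes on $[0,\delta/2]$ and equals one on $[\delta,\infty)$. The truncated kernels converge uniformly on $[0,2]$. So the truncated integrals converge, and their limits are continuous in $t$. For $\delta\le t/2$ the discarded parts are at most $Ct^{-1}\int_0^\delta R_n$; for the double integral this uses $-\int_0^\delta sR_n'(s)\,ds\le\int_0^\delta R_n$. This bound tends to $C't^{-1}\delta^\beta$, and it holds also for $n=\infty$. Letting $\delta\to0$ proves \eqref{eq:dlimit} and \eqref{eq:Ulimit}, and shows that $d$ and $U_\infty$ are continuous on $(0,1]$. If $\beta=1$, then $R_\infty'=0$, so $U\to0$.

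(b) Put $q=\beta/2$. Let $d_-$ and $d_+$ be the lower and upper limits of $D\sqrt F$, which are finite and positive by Lemma~\ref{lem:bounds}. Since $A\sim w_\infty/(2D)$, every subsequential limit has $a=w_\infty/(2d)$. Regular variation gives $d_-s^q\le d(s)\le d_+s^q$. With $\mathrm B$ denoting the beta function,
\[
d(1)=\frac{w_\infty}{2\Gamma(\beta)}\int_0^1\frac{(1-s)^{\beta-1}}{d(s)}\,ds,
\qquad
\frac{\mathrm B(\beta,1-q)}{2\Gamma(\beta)}=Z_\beta .
\]
A sequence with $d(1)=d_-$ gives $d_-d_+\ge Z_\beta w_\infty$. A sequence with $d(1)=d_+$ gives $d_-d_+\le Z_\beta w_\infty$. The second inequality is strict if $d_+>d_-$, because continuity then gives $d(s)>d_-s^q$ near $s=1$. Hence $d_-=d_+=\sqrt{Z_\beta w_\infty}$.

Inserting $a(s)=w_\infty s^{-q}/(2d_+)$ into \eqref{eq:Ulimit}, we find
\[
U\to\frac{w_\infty\,I(\beta)}{2\,\mathrm B(\beta,1-q)},\qquad
I(z)=(1-z)\int_0^1\!\!\int_0^1(2-s-s')^{z-2}(ss')^{-q}\,ds\,ds' .
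\]
To evaluate $I$, keep $q$ fixed and first take $z>1$. The unit square is the region $\{0<s<1,\ 0<s'<2-s\}$ with the triangle $\{1<s'<2,\ 0<s<2-s'\}$ removed. On each of these two regions the inner integral is a beta integral. Using $(z-1)\mathrm B(z-1,1-q)=(z-q)\mathrm B(z,1-q)$, we obtain
\[
I(z)=(z-q)\,\mathrm B(z,1-q)\int_0^1\bigl[s^{z-q-1}(2-s)^{-q}-s^{-q}(2-s)^{z-q-1}\bigr]ds .
\]
Both sides are analytic for $\operatorname{Re}z>q$, so the identity holds at $z=\beta=2q$. The substitution $t=s/(2-s)$ then gives $I(\beta)=2\,\mathrm B(\beta,1-q)\,\kappa_\beta$.
\end{proof}

To prove (ii), we must show that $w$ converges on the true trajectory. We do this in two steps.

\subsubsection{The noise follows the lag}

We first bound the logarithmic derivative of $\B$:
\begin{equation}
0\le\Delta\,\B'(\Delta)\le\tfrac89\,\B(\Delta)\qquad(\Delta>0).
\label{eq:elastic}
\end{equation}
Indeed, $\Delta\B'(\Delta)=\mathbb E[X\tanh X]$ with $X=\sqrt{\Delta/2}\,z$. Put $L=\log(2\cosh X)$. Then $X\tanh X\le|X|\le L$. Concavity of $\tanh$ on $[0,\infty)$ also gives $X\tanh X\le2\log\cosh X=2L-2\log2$. Combining these bounds with weights $2/9$ and $7/9$ gives
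\[
X\tanh X\le\tfrac{16}9L-\tfrac{14}9\log2\le\tfrac89(2L-1),
\]
which proves \eqref{eq:elastic}.

Let $\tilde\eta=\bar\lambda\eta_\infty/(2b)$. By \eqref{eq:elastic}, for each $U\ge0$ the ratio $\B(U+V)/V$ decreases strictly in $V$ from $\infty$ to $0$. So $V=\tilde\eta\B(U+V)$ has a unique nonnegative root $\Psi(U)$. The difference $\tilde\eta\B(U+V)-V$ is positive below this root and negative above it. If $\tilde\eta=0$, then $\Psi=0$. Otherwise $\Psi$ is continuously differentiable, because $\tilde\eta\B'\le8/9$ at the root. Dividing \eqref{eq:floor} by $\Delta_*$ shows in the same way that it has a unique root, which is zero only if $\kappa_\beta=\tilde\eta=0$. With $U_*=\kappa_\beta w_*$, we have $\Delta_*=U_*+\Psi(U_*)$.

We claim that
\begin{equation}
V-\Psi(U)\to0 .
\label{eq:follow}
\end{equation}
Let $e$ be the upper limit of the left side. Choose $\tau_n$ that realizes it and such that $U(\tau_n)\to\bar U$. Then $V(\tau_n)\to\bar V:=\Psi(\bar U)+e$. For fixed $t$, \eqref{eq:Uslow} gives $U(\tau_n-t)\to\bar U$, and hence $\limsup_nV(\tau_n-t)\le\bar V$. Apply Fatou's lemma in \eqref{eq:V}, using (S3), the monotonicity of $\B$, the boundedness of $\eta S$, and $\int G=\bar\lambda/2$. This gives $\bar V\le\tilde\eta\B(\bar U+\bar V)$, so $e\le0$. The same argument with reversed inequalities shows that the lower limit is nonnegative. This proves \eqref{eq:follow}.

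\subsubsection{Convergence of the lag}

If $\beta=1$, then $U\to0=U_*$ by Lemma~\ref{lem:scaling}(a). Let $\beta<1$, and write $z=\sqrt U$ and $z_*=\sqrt{U_*}>0$. Define
\[
f(z)=\frac{\pi^2}6+\Psi(z^2)-z^2 .
\]
Since $2AD=w-A^2$, equations \eqref{eq:w} and \eqref{eq:follow} give
\begin{equation}
2AD=f(z)+2z^2+o(1),\qquad w_*=f(z_*)+2z_*^2 .
\label{eq:AD}
\end{equation}

The function $f(z)/z$ is strictly decreasing. Its derivative is $(2U\Psi'-U-\Psi-\pi^2/6)/U$, so it suffices to show $2U\Psi'\le U+\Psi$. Put $\vartheta=\Psi/(U+\Psi)$. Then \eqref{eq:elastic} gives $\tilde\eta\B'\le8\vartheta/9$, and hence $\Psi'=\tilde\eta\B'/(1-\tilde\eta\B')\le8\vartheta/(9-8\vartheta)$. The required inequality follows from $16\vartheta(1-\vartheta)\le9-8\vartheta$, which is $(4\vartheta-3)^2\ge0$.

Let $\tilde x$ be the solution driven by the constant $w_*$, with corresponding quantities $\tilde A$, $\tilde D$ and $\tilde U$. By Lemmas~\ref{lem:bounds} and~\ref{lem:scaling}(b), $2\tilde A\tilde D\to w_*$ and $\tilde U\to z_*^2$. Consider the distance from the true trajectory to this whole orbit:
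\[
E(\tau)=\tfrac12\min_{t\ge0}\|x(\tau)-\tilde x(t)\|^2 .
\]
The minimum is attained because $\|\tilde x\|\ge\tilde D\to\infty$. For $\tau>0$ it is not attained at $t=0$, since $(x,\tilde x'(0))=\tilde A(0)D>0$. Evaluate $\tilde x,\tilde A,\tilde D,\tilde U$ at a minimizer $t$, and put $X=(x,\Cb\tilde x)$. Then $X\le(U\tilde U)^{1/2}$. The stationarity condition $(x-\tilde x,\tilde x')=0$ reads
\begin{equation}
\tilde A\,(D-\tilde D)=X-\tilde U .
\label{eq:stationary}
\end{equation}
In particular $\tilde AD$ is bounded. Since $D\to\infty$ and $\tilde A$ is continuous and positive, the minimizers tend to infinity with $\tau$.

The function $E$ is locally Lipschitz. Wherever it is differentiable, \eqref{eq:driven} and \eqref{eq:stationary} give
\[
E'=(x-\tilde x,x')=A(D-\tilde D)-U+X
=AD\,\frac{X-\tilde U}{\tilde A\tilde D+X-\tilde U}-U+X .
\]
The denominator equals $\tilde AD>0$. The last expression increases with $X$, so we may replace $X$ by $(U\tilde U)^{1/2}$ to obtain an upper bound. The denominator then becomes $w_*/2+z_*(z-z_*)+o(1)$. This is bounded away from zero, because $z_*^2=\kappa_\beta w_*<w_*/2$. Using \eqref{eq:AD} and the boundedness of $z$, we find
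\[
E'\le\frac{(f(z)+2z^2)\,z_*(z-z_*)}{w_*+2z_*(z-z_*)}-z(z-z_*)+o(1)=-\Xi(z)+o(1),
\]
where
\[
\Xi(z)=\frac{(z-z_*)\,\bigl[zf(z_*)-z_*f(z)\bigr]}{w_*+2z_*(z-z_*)} .
\]
The function $\Xi$ is continuous on $[0,\infty)$. It is positive except at $z_*$, because $f(z)/z$ is strictly decreasing and $f(0)>0$. Since $E\ge0$, integration gives $\int_0^\tau\Xi(\sqrt U)\,ds=o(\tau)$.

Now take any sequence $\tau_n\to\infty$ and a subsequence as in Lemma~\ref{lem:scaling}(a). Bounded convergence gives $\int_0^1\Xi(\sqrt{U_\infty(t)})\,dt=0$. Continuity forces $U_\infty(1)=U_*$. Hence $U\to U_*$.

For every $\beta\in(0,1]$, \eqref{eq:follow} now gives $\Delta\to\Delta_*$, and so $w\to w_*$. Lemma~\ref{lem:scaling}(b) yields $D^2\sim Z_\beta w_*/F$. Thus $\ell\sim D$ is regularly varying with index $\beta/2$, and $mH=\int_0^\tau\ell\sim2\tau D/(2+\beta)$. The formulas for $\Lg$ and $\eg$ follow from (S3). This proves (ii).

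\subsubsection{The rate of a vanishing lag}

Under the assumptions of (iii), put $q=2-r$ and $\Lambda(t)=-\int_0^tsR'(s)\,ds$. By \eqref{eq:resolvent}, $\int e^{-t/\tau}d\Lambda(t)=W/F^2$, which is regularly varying with index $q$. By the Tauberian theorem, the measures $(F^2/W)(\tau)\,d\Lambda(\tau t)$ converge weakly on $t\in[0,2]$. Their limit is $t^{q-1}dt/\Gamma(q)$ if $q>0$, and the unit mass at $0$ if $q=0$.

Let $a_\tau(s)=A(\tau s)/A(\tau)$. By (ii), $A\sim w_*/(2D)$ is regularly varying with index $-1/2$. So $a_\tau(s)\to s^{-1/2}$ locally uniformly on $(0,1]$, and $a_\tau(s)\le Cs^{-1/2}$ by \eqref{eq:envelope}. Equation~\eqref{eq:memory} can be written as
\[
\frac U{A^2}=\int_0^2\psi_\tau(t)\,d\Lambda(\tau t),\qquad
\psi_\tau(t)=\frac1t\int_{\max(0,1-t)}^{\min(1,2-t)}a_\tau(s)\,a_\tau(2-t-s)\,ds .
\]
The functions $\psi_\tau$ are uniformly bounded. For $t\le1/2$, the interval has length $t$ and both arguments are at least $1/2$. For $t\ge1/2$, use $\int_0^c[s(c-s)]^{-1/2}ds=\pi$.

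Let $\psi$ be the same expression formed with $s^{-1/2}$. It is bounded and continuous on $[0,2)$, with $\psi(0)=1$. On $(0,2-\delta]$ we have $\psi_\tau\to\psi$ uniformly, because arguments smaller than $\delta'\ll\delta$ contribute $O(\sqrt{\delta'/\delta})$. The limit measure has no atom at $2$. Therefore $UF^2/(A^2W)$ converges to the integral of $\psi$ against the limit measure, and this integral is $4k_r$ in both cases. Finally, $A/F\sim w_*/(2DF)\sim D/2$, since $Z_1=1$. Hence $U\sim k_rD^2W$. \qed

\subsection{Corollary \ref{cor:fixed}: fixed learning rate}

For constant $\eta$, \eqref{eq:V} gives $V\asymp1$. Since $W\le F$, Theorem~\ref{thm:main}(i) implies
\[
\eg\asymp\Lg\asymp\sqrt F\asymp\bigl(\tau F(\tau)/\alpha\bigr)^{1/3}.
\]
As $\tau F(\tau)$ increases to $M_1$, this proves (b). If $M_1<\infty$, then $F\sim M_1/\tau$. Theorem~\ref{thm:main}(ii) applies with $\beta=1$, and eliminating $\tau$ from \eqref{eq:exact} proves (a).

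For $k=1,2$, integration by parts gives
\[
\int(1+\lambda\tau)^{-k}d\nu=k\int_0^\infty\nu\bigl((0,s/\tau]\bigr)(1+s)^{-k-1}ds .
\]
For a source exponent $r$, this formula and monotone convergence yield
\begin{equation}
F\sim\begin{cases}c_\nu\Gamma(1+r)\Gamma(1-r)\,\tau^{-r},&r<1,\\ c_\nu\,\tau^{-1}\log\tau,&r=1,\\ M_1\,\tau^{-1},&r>1,\end{cases}
\qquad
W\sim\begin{cases}c_\nu\Gamma(1+r)\Gamma(2-r)\,\tau^{-r},&r<2,\\ (M_2-M_1^2)\,\tau^{-2},&r=2.\end{cases}
\label{eq:source}
\end{equation}
For $r<1$, eliminating $\tau$ from \eqref{eq:exact} gives \eqref{eq:rough}. For $r=1$, \eqref{eq:general} gives $\log\tau\asymp\log\alpha$, so $\tau F\asymp\log\alpha$. This proves (c). \qed

\subsection{Corollary \ref{cor:sched}: power-law annealing}

Here $H\asymp\alpha^{1-\gamma}$ and $\eta_\infty=0$. Part (a) follows directly from Theorem~\ref{thm:main}(ii) and \eqref{eq:source}.

In case (b), we have $\Delta\to0$ and $S\to\B(0)=2\log2-1$. It remains to find $V$. By dominated convergence, $\int\lambda e^{-2\lambda t}d\rho=o(1/t)$. This integral equals $2\int_t^\infty G$. So the initial term in \eqref{eq:V} is $o(1/\tau)$, and so is the contribution of delays $t=\tau-s>\delta\tau$, for any fixed $\delta>0$.

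By Lemma~\ref{lem:bounds} and \eqref{eq:general}, $0\le H(\tau)-H(\tau-t)\le CtH(\tau)/\tau$. The schedule can be written as
\[
\eta=\eta_0\Bigl[1+\frac{(1-\gamma)H}{\eta_0\alpha_0}\Bigr]^{-\gamma/(1-\gamma)} .
\]
Hence $\eta(\tau-t)/\eta(\tau)$ tends to $1$ for fixed $t$, and it is bounded for $t\le\delta\tau$ if $\delta$ is small. Dominated convergence in \eqref{eq:V} gives
\[
V=\frac{\bar\lambda\,\B(0)}{2b}\,\eta\,(1+o(1))+o(1/\tau).
\]
The last term is $o(U)$, by Lemma~\ref{lem:bounds} and \eqref{eq:Wlower}. Together with Theorem~\ref{thm:main}(iii), this proves \eqref{eq:twoterm}.

For $r>1$, \eqref{eq:exact} with $w_*=\pi^2/6$ gives the stated forms of $D$ and $\tau$. Then $W\asymp\alpha^{-2r(1-\gamma)/3}$ and $\eta/D^2\asymp\alpha^{-(2+\gamma)/3}$. The assertions for $r=1$ and $r=2$ follow by inserting \eqref{eq:source}. \qed

\subsection{Proposition \ref{prop:ceiling}: ceiling for all schedules}

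We show that, along a sequence of slow times $t\to\infty$,
\begin{equation}
\eg(t)^2\ge c\Bigl[W(t)+\frac{t\sqrt{F(t)}}{\alpha(t)}\Bigr].
\label{eq:tradeoff}
\end{equation}

Suppose first that $\alpha(2\tau)/\alpha(\tau)\to\infty$. Then $\alpha(t)\ge t^3$ for large $t$. By \eqref{eq:Wlower}, the second term in \eqref{eq:tradeoff} is $O(W)$, and \eqref{eq:tradeoff} follows from \eqref{eq:general}.

Otherwise there are arbitrarily large $\tau$ with $\alpha(2\tau)\le C\alpha(\tau)$. Since $d\alpha/d\tau=\ell/(m\eta)$, Lemma~\ref{lem:bounds} and Cauchy--Schwarz give
\[
\frac{c\,\tau^2}{\sqrt{F(\tau)}}\le\Bigl(\int_\tau^{3\tau/2}\sqrt\ell\,ds\Bigr)^2\le m\,\alpha(2\tau)\int_\tau^{3\tau/2}\eta\,ds .
\]
For large $\tau$ we have $\int_0^{\tau/2}G\ge\bar\lambda/4$. Since $S$ is bounded below, \eqref{eq:V} implies $\int_\tau^{2\tau}V\ge c\int_\tau^{3\tau/2}\eta$. Hence some $t\in[\tau,2\tau]$ satisfies
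\[
V(t)\ge\frac{c\,\tau}{\sqrt{F(\tau)}\,\alpha(2\tau)}\ge\frac{c'\,t}{\sqrt{F(t)}\,\alpha(t)} .
\]
Now \eqref{eq:general} gives \eqref{eq:tradeoff}.

Suppose that $W\ge ct^{-r}$ and $F\ge ct^{-\beta}$ for large $t$, with $\beta\le1$. Comparing $t$ with $\alpha^{2/(2r+2-\beta)}$ shows that
\[
t^{-r}+\frac{t^{1-\beta/2}}\alpha\ge\alpha^{-2r/(2r+2-\beta)} .
\]
So $\eg\ge c\,\alpha^{-r/(2r+2-\beta)}$ along the sequence. For any $\nu$ that is not a point mass, \eqref{eq:Wlower} allows $r=2$ and $\beta=1$, which gives the exponent $2/5$. For a source exponent $r$, \eqref{eq:source} allows $\beta=\min\{r,1\}$, which gives $e_*(r)$. \qed

\end{document}
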